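# Reversed Bregman proximal distances over semialgebraic cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pan and Chen obtained convergent interior proximal methods over second-order cones from Bregman distances with the arguments interchanged. Their examples, of power type and of entropy type, rest on the spectral factorization. We ask whether such distances exist over cones that have no such structure. For the power type, they exist over every proper semialgebraic cone, and more generally over every proper cone definable in a polynomially bounded o-minimal structure. The distance lies in the smallest class of Pan and Chen, and its kernel is homogeneous of any prescribed degree in $(1,2)$. The proof is nonconstructive and needs neither a smooth boundary nor exposed faces. The entropy type behaves differently. Over the cone of nonnegative forms of even degree at least four in at least two variables, no distance in the corresponding class is a barrier.

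**Keywords:** Convex conic optimization; Interior proximal methods; Proximal distances; Separately convex Bregman distances; Semialgebraic cones

## 1. Introduction

Consider the convex conic program

$$\inf f(x)\quad\text{s.t.}\quad Ax=b,\quad x\in K, \tag{1}$$

where $f$ is a closed proper convex function and $K\subset\mathbb R^n$, $n\ge2$, is a proper cone (closed, convex, pointed, with nonempty interior). Write $\mathcal V=\{x\mid Ax=b\}$, and let $f_*$ and $X_*$ be the optimal value and the optimal set. An interior proximal method starts from $x^0\in\mathcal V\cap\operatorname{int}K$ and computes

$$x^k=\operatorname{argmin}\{\lambda_kf(x)+H(x,x^{k-1})\mid x\in\mathcal V\},\qquad \lambda_k>0. \tag{2}$$

The proximal distance $H$ must keep the iterates in $\operatorname{int}K$.

For second-order cones $\mathcal K^n$, Pan and Chen [1] refined the framework of Auslender and Teboulle [2] by introducing the classes $\bar{\mathcal F}_2(\mathcal K^n)\subset\mathcal F_2(\operatorname{int}\mathcal K^n)$. The smaller class gives both a global rate and convergence of the whole sequence. Their examples have the form

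$$H(x,y)=D_\Phi(y,x):=\Phi(y)-\Phi(x)-\langle\nabla\Phi(x),y-x\rangle. \tag{3}$$

The power kernel $\operatorname{tr}(x^{1+q})$, $0<q<1$, gives a distance that is finite at the boundary and has infinite slope there [1, Example 4.9]. The entropy kernel $\operatorname{tr}(x\circ\ln x)$ gives a barrier [1, Example 4.8]. Both constructions use the Jordan algebra of $\mathcal K^n$, but the definitions of the two classes make sense without it. This suggests the question studied here: *do these two examples have counterparts over cones with no spectral structure?*

Distances of the form (3) were used by Eggermont [3] over the orthant, and by Pan and Chen [4] over second-order cones. For proximal distances over symmetric cones, see [5]. The difficult requirement is convexity of $D_\Phi$ in its second argument. It was analyzed by Bauschke and Borwein [6], and it underlies the right proximity operators of [7]. Pitrik and Virosztek [8] characterized joint convexity for trace functions of matrices.

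For the homogeneous kernels used below, this convexity follows from $\nabla^3\Phi(x)[w,w,z]\le0$ for $z\in K$. In the theory of barriers this inequality is called negative curvature. It holds for the barriers of hyperbolicity cones [9] and is exploited in [10,11]. All these positive results use algebraic structure. As far as we know, no member of either class was available over a general semialgebraic cone.

We prove two results.

- If $K$ is semialgebraic, or definable in a polynomially bounded o-minimal structure, then for each $q\in(0,1)$ some kernel homogeneous of degree $1+q$ generates a distance in $\bar{\mathcal F}_2(K)$ (Theorem 4.1). This covers the copositive and completely positive cones, cones of nonnegative forms and of sums of squares, all proper cones that are projections of spectrahedra, and the $p$-order and power cones.
- If $K$ is the cone of nonnegative forms of even degree $d\ge4$ in at least two variables, then no distance in $\mathcal F_2(\operatorname{int}K)$ is a barrier (Theorem 5.1). The nonnegative binary quadratics form a copy of $\mathcal K^3$, so the entropy example is lost on passing from quadratics to quartics.

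The kernels in Theorem 4.1 are continuously differentiable up to the boundary. They are therefore not affected by the theorem of Pauwels [12], by which a continuous Legendre kernel on a compact set can satisfy Bregman's boundary conditions only if the set is a polytope.

The existence proof uses nets of caps in the spirit of the Macbeath region coverings of [13,14]. We use these caps to test a measure produced by separation, and show that the measure vanishes by induction on the dimension of the faces.

Throughout, $|\cdot|$ is the Euclidean norm, and $K^*$ is the cone of linear forms that are nonnegative on $K$. We write $x\preceq y$ if $y-x\in K$, and use the same symbol for the order defined by $K^*$. Derivatives are treated as multilinear forms, and $\chi_v$ abbreviates $\nabla\chi(x)[v]$. The letter $c$ denotes a positive constant that may change from line to line. For (1) we assume:

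**(A1)** $\operatorname{dom}f\cap\mathcal V\cap\operatorname{int}K\ne\emptyset$ and $f_*>-\infty$.

## 2. Preliminaries

This section collects the facts about $K$ that will be needed. Fix $\tau\in\operatorname{int}K^*$, put $\mathbb A=\{\tau=1\}$ and $C=K\cap\mathbb A$, and fix $e\in\operatorname{ri}C$. Let $\partial C$ be the relative boundary of $C$. For $y\in C$ set

$$F(y)=\{x\in C\mid x\preceq ty\text{ for some }t\},\qquad N(y)=\{\ell\in K^*\mid \ell(y)=0,\ \ell(e)\le1\}.$$

Then $F(y)$ is the face of $C$ with $y$ in its relative interior, and the compact convex set $N(y)$ depends only on $F(y)$.

Both $F$ and $N$ are Borel maps for the Hausdorff metric. Indeed, $N$ has closed graph, and $F$ is the pointwise limit, as $t\to\infty$, of the maps $y\mapsto\{x\in C\mid x\preceq ty\}$, which have closed graphs.

Each $u\in\operatorname{int}K$ defines a norm

$$\|w\|_u=\min\{t\ge0\mid -tu\preceq w\preceq tu\}=\max\{|\ell(w)|\mid \ell\in K^*,\ \ell(u)=1\}.$$

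Call two points $u,u'$ *$\kappa$-comparable* if $u\preceq\kappa u'$ and $u'\preceq\kappa u$.

**Lemma 2.1.** (a) *For each $u\in\operatorname{int}K$ there are $\ell_{u,1},\dots,\ell_{u,n}\in K^*$ with $\ell_{u,k}(u)=1$ and $\|w\|_u\le\sum_k|\ell_{u,k}(w)|$ for all $w$. Their sum $\ell_u$ satisfies*

$$\ell_u(u)=n,\qquad x\preceq\ell_u(x)\,u\quad\forall x\in K. \tag{4}$$

(b) *Suppose that all pairs in $U\subset\operatorname{int}K$ are $\kappa$-comparable and no two distinct points of $U$ are $2$-comparable. Then the cardinality of $U$ is bounded in terms of $n$ and $\kappa$.*

**Proof.** (a) We use Auerbach's argument. Choose $n$ elements of the compact set $\{\ell\in K^*\mid\ell(u)=1\}$ whose determinant has maximal absolute value. By Cramer's rule, every element of that set is a combination of them with coefficients in $[-1,1]$. This gives the norm inequality, and (4) follows.

(b) Fix $u_0\in U$. In the norm $\|\cdot\|_{u_0}$, the set $U$ lies in the ball of radius $\kappa$. Two of its points at distance at most $1/\kappa$ would be $2$-comparable. Comparing volumes gives the bound. □

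Let $B\subset\partial C$ be compact and $s>0$. An *$s$-net* of $B$ is a maximal family of points $y_i\in B$ such that no two of the points $u_i=y_i+se$ are $2$-comparable. It is finite by Lemma 2.1(b), and

$$\text{every }y\in B\text{ satisfies }y\preceq2u_i\text{ for some }i. \tag{5}$$

**Definition 2.1.** For an integer $m\ge1$, let $R_m$ be the set of $y\in\partial C$ such that

$$\|w\|_{y+se}\le m\left[(s'/s)^{1/m}\|w\|_{y+s'e}+|w|\right]\qquad\forall w\in\mathbb R^n,\ 0<s'\le s. \tag{6}$$

We say that $K$ satisfies *condition* (R) if $\partial C=\bigcup_mR_m$.

The sets $R_m$ are closed and increase with $m$. Condition (R) asks for no uniformity in $y$.

**Lemma 2.2.** *Let $y\in R_m$.*

(a) *If $y'\in C$ is $\kappa$-comparable with $y$, then $y'\in R_{m'}$ for every integer $m'\ge\kappa^2m$.*

(b) *For each $\lambda\ge1$ there is $\kappa=\kappa(m,\lambda)$ with the following property. If $x\in C$, $|x-y|\le1/(4m)$ and $x\preceq\lambda(y+se)$, then $x+se$ and $y+se$ are $\kappa$-comparable.*

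**Proof.** Part (a) holds because the norms at $y+se$ and $y'+se$ differ by a factor of at most $\kappa$.

In (b), we have $x+se\preceq(\lambda+1)(y+se)$ and $\|x-y\|_{y+se}\le\lambda$. Choose $L\ge1$ with $mL^{-1/m}\lambda\le1/4$. Then (6) gives $\|x-y\|_{y+Lse}\le1/2$. Hence

$$L(x+se)\succeq x+Lse\succeq\tfrac12(y+Lse)\succeq\tfrac12(y+se).\qquad\square$$

We recall two facts about a polynomially bounded o-minimal structure on the real field [15,16]. A definable family of nonempty sets has a definable selection. A definable germ at $0^+$ is either zero or asymptotic to $\beta s^a$ for some $\beta\ne0$ and $a\in\mathbb R$. The semialgebraic sets form such a structure, and so does the structure generated by all real power functions.

**Proposition 2.1.** *A proper cone definable in a polynomially bounded o-minimal structure satisfies* (R).

**Proof.** Fix $y\in\partial C$ and write $\|\cdot\|_s=\|\cdot\|_{y+se}$. These norms decrease as $s$ increases, and $|w|\le c\|w\|_s$ for $s\le1$.

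Select definably vectors $b_1(s),\dots,b_n(s)$ in the unit ball of $\|\cdot\|_s$ whose determinant has maximal absolute value. Every $w$ is a combination of them with coefficients bounded by $\|w\|_s$. The $b_i$ are bounded and definable near $0$, so they have limits $b_i(0)$. Since $\|b_i(s')\|_s\le1$ for $s'\le s$, we have $\|b_i(0)\|_s\le1$. Thus $\|w\|_s\le c|w|$ on $W=\operatorname{span}\{b_i(0)\}$, uniformly in $s$.

The coordinates of the $b_i(s)-b_i(0)$ span a finite-dimensional space of germs. By Gaussian elimination it has a basis $f_1,\dots,f_k$ with $f_l(s)\sim s^{a_l}$ and $0<a_1<\dots<a_k$. Write

$$b_i(s)-b_i(0)=\sum_lf_l(s)w_{il}.$$

For $j=0,\dots,k-1$ we have $\|b_i(2^{-j}s)-b_i(0)\|_s\le2$. As $s\to0$, the matrix $\big(f_l(2^{-j}s)/f_l(s)\big)_{j,l}$ tends to the invertible Vandermonde matrix $(2^{-ja_l})_{j,l}$. Consequently $s^{a_l}\|w_{il}\|_s\le c$ for all small $s$. So, for some $s_0\le1$,

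$$\|b_i(s')-b_i(0)\|_s\le c\,(s'/s)^{a_1}\qquad(0<s'\le s\le s_0).$$

Now expand $w$ in the basis $b_i(s')$. This gives $w=w^0+w^1$ with $w^0\in W$ and $\|w^1\|_s\le c(s'/s)^{a_1}\|w\|_{s'}$. Therefore

$$\|w\|_s\le c|w^0|+\|w^1\|_s\le c|w|+c\|w^1\|_s,$$

which is (6) for $s\le s_0$ and large $m$. For $s>s_0$ we simply have $\|w\|_s\le c|w|$. □

## 3. Interior proximal methods

We now transfer the definitions of [1] to the cone $K$, keeping their labels.

**Definition 3.1.** The class $\mathcal F_2(\operatorname{int}K)$ consists of the functions $H:\mathbb R^n\times\mathbb R^n\to\mathbb R\cup\{+\infty\}$ with the following properties.

- (P1) $\operatorname{dom}H=\mathcal C_1\times\mathcal C_2$, where $\operatorname{int}K\subseteq\mathcal C_i\subseteq K$.
- (P2) For $y\in\operatorname{int}K$, the function $H(\cdot,y)$ is continuous and strictly convex on $\mathcal C_1$, is $C^1$ on $\operatorname{int}K$, and has no subgradient outside $\operatorname{int}K$.
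- (P3) $H\ge0$, and $H(y,y)=0$ for $y\in\operatorname{int}K$.
- (P4) For $y\in\mathcal C_2$, the function $H(\cdot,y)$ has bounded level sets.
- (P5′) $H(y,z)-H(x,z)\ge\langle\nabla_1H(x,y),z-x\rangle$ for $x,y\in\operatorname{int}K$ and $z\in\mathcal C_2$.

The subclass $\bar{\mathcal F}_2(K)$ requires in addition that $\mathcal C_2=K$ and that, for bounded $\{y^k\}\subset\operatorname{int}K$ and $y^*\in K$:

- (P7′) $y^k\to y^*$ implies $H(y^k,y^*)\to0$.
- (P9′) $H(y^k,y^*)\to0$ implies $y^k\to y^*$.

The last clause of (P2) is the condition $\operatorname{dom}\nabla_1H(\cdot,y)=\operatorname{int}K$ as it is used in [1, Proposition 3.1]. We omit (P8′), which concerns spectral values and follows from (P9′).

The next proposition shows that nothing is lost by looking only at distances of the form (3).

**Proposition 3.1.** (a) *Every $H\in\mathcal F_2(\operatorname{int}K)$ has the form* (3) *on $\operatorname{int}K\times\operatorname{int}K$, with $\Phi$ convex and $C^2$.*

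(b) *If $H$ has the form* (3) *with $\Phi\in C^2(\operatorname{int}K)$, and $H(\cdot,z)$ is convex for all $z\in\mathcal C_2$, then* (P5′) *holds.*

**Proof.** (a) Fix $x\in\operatorname{int}K$ and $h\in\mathbb R^n$. Put $y=x+th$ in (P5′) and divide by $t>0$. Taking for $z-x$ small positive and negative multiples of the coordinate vectors shows that $\nabla_1H(x,x+th)/t$ stays bounded as $t\downarrow0$. A cluster point $r(h)$ satisfies

$$\langle r(h),z-x\rangle\le\langle\nabla_1H(x,z),h\rangle\qquad\forall z\in\operatorname{int}K.$$

Adding the inequalities for $h$ and $-h$ gives $r(-h)=-r(h)$, so both are equalities. Thus $\nabla_1H(x,\cdot)$ is affine.

Integrating from $e$ to $x$ gives $H(x,z)=\Phi(z)-a(x)-\langle\beta(x),z\rangle$, where $\Phi=H(e,\cdot)$ and $a,\beta$ are $C^1$. By (P3), $\Phi$ is convex and $\beta(x)\in\partial\Phi(x)$. Since $\beta$ is continuous, $\beta=\nabla\Phi$, and (3) follows.

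(b) We have $\nabla_1H(x,z)=\nabla^2\Phi(x)(x-z)$. By convexity,

$$H(y,z)-H(x,z)\ge\nabla^2\Phi(x)[x-z,y-x]=\langle\nabla_1H(x,y),z-x\rangle.\qquad\square$$

The convergence argument of [1, Theorems 3.1 and 3.2] does not depend on the cone. We recall it for the exact method.

**Proposition 3.2.** *Assume* (A1), *and let $H\in\bar{\mathcal F}_2(K)$ be finite and continuous on $K\times K$. Then* (2) *defines a sequence in $\operatorname{int}K$. With $\sigma_k=\lambda_1+\dots+\lambda_k$,*

$$f(x^k)-f(x)\le H(x^0,x)/\sigma_k\qquad\forall x\in\mathcal V\cap K.$$

*If $X_*\ne\emptyset$ and $\sigma_k\to\infty$, then $x^k$ converges to a point of $X_*$.*

**Proof.** The minimizer in (2) exists and is unique by (P2) and (P4). The subdifferential sum rule [17, Theorem 23.8] applies to $\lambda_kf+\delta_{\mathcal V}$ and $H(\cdot,x^{k-1})$, where $\delta_{\mathcal V}$ is the indicator function of $\mathcal V$. So $x^k\in\operatorname{int}K$, and (P5′) gives

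$$\lambda_k(f(x^k)-f(x))\le H(x^{k-1},x)-H(x^k,x).$$

Since $f(x^k)$ is nonincreasing, summation gives the estimate.

For $x\in X_*$, the sequence $H(x^k,x)$ is nonincreasing. Hence $\{x^k\}$ is bounded, and it has a cluster point $\bar x$, which is optimal. By (P7′) and monotonicity, $H(x^k,\bar x)\to0$. Now (P9′) applies. □

## 4. Proximal distances over semialgebraic cones

In this section we construct a member of $\bar{\mathcal F}_2(K)$ under condition (R). Fix $q\in(0,1)$ and put $\theta=1-q$. The obvious attempt is to average the scalar kernel $t^{1+q}$ over supporting hyperplanes. It fails even over second-order cones.

**Example 4.1.** Let $K=\mathcal K^n$ with $n\ge4$ and $e=(1,0)$. Let $\Phi(x)=\int\ell(x)^{1+q}d\mu(\ell)$, where $\mu$ is a finite measure on $\{\ell\in K^*\mid\ell(e)=1\}$.

For $x=(1,\xi)$ with $|\xi|=1$, the Hessian at $x+se$ is bounded by $c\int\ell(x)^{q-1}d\mu$. This quantity has finite mean in $\xi$, because $2(1-q)<n-2$. So for almost every $\xi$ the gradient $\nabla_1H(x+se,y)$ stays bounded as $s\downarrow0$, and the continuous extension of $H(\cdot,y)$ violates (P2).

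Instead, we add up small corrections supported in thinner and thinner boundary layers. Let

$$X=\{(x,z,h,\alpha)\in C\times C\times\ker\tau\times\mathbb R\mid |h|^2+\alpha^2=1\},$$

and write $v=z-x$. For $\varphi\in C^\infty(\mathbb A)$ define

$$\mathcal L\varphi=\theta\nabla^2\varphi(x)[h,h]-\nabla^3\varphi(x)[h,h,v]+2\theta\alpha\nabla^2\varphi(x)[h,v],$$

$$\mathcal G\varphi(x,\bar y)=\nabla^2\varphi(x)[\bar y-x,\bar y-x].$$

The operator $\mathcal L$ controls the convexity of $H(\cdot,y)$, and $\mathcal G$ controls its slope at the boundary. The next proposition supplies one correction.

**Proposition 4.1.** *Suppose that $K$ satisfies* (R). *Let $\epsilon>0$, and let $C'\subset\operatorname{ri}C$ be nonempty and compact. Then some $\varphi\in C^\infty(\mathbb A)$ satisfies*

$$\varphi=0\text{ on }C',\qquad\|\varphi\|_{C^1(C)}\le\epsilon,\qquad\mathcal L\varphi>-\epsilon\text{ on }X,\qquad\mathcal G\varphi>1\text{ on }\partial C\times C'.$$

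**Proof.** Suppose not. We reach a contradiction in four steps.

*Step 1: separation.* Let $\varphi$ range over the convex set of functions with the first two properties. The pairs $(\mathcal L\varphi+\epsilon,\mathcal G\varphi-1)$ form a convex set that misses the open cone of pairs of strictly positive continuous functions.

The Hahn–Banach and Riesz theorems give finite nonnegative measures $\Lambda$ on $X$ and $\nu$ on $\partial C\times C'$, not both zero, such that

$$\int(\mathcal L\varphi+\epsilon)\,d\Lambda+\int(\mathcal G\varphi-1)\,d\nu\le0$$

for all these $\varphi$. Taking $\varphi=0$ shows that $\nu\ne0$.

Suppose that functions $\varphi_s$ vanish on $C'$ for small $s$ and that $\|\varphi_s\|_{C^1(C)}\to0$. The inequality then applies to $t\varphi_s$ for every fixed $t>0$ and all small $s$. Letting $s\to0$ and then $t\to\infty$ yields

$$\limsup_{s\to0}\left[\int\mathcal L\varphi_s\,d\Lambda+\int\mathcal G\varphi_s\,d\nu\right]\le0. \tag{7}$$

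Put $\omega(x,h)=\max_{\ell\in N(x)}\ell(h)^2$. Call a compact set $B\subset\partial C$ *removable* if for each $\delta>0$ there is a smooth $\zeta:\mathbb A\to[0,1]$ that vanishes near $B$, equals $1$ at distance at least $\delta$ from $B$, and satisfies

$$\int|\zeta_v|\,\omega\,d\Lambda\le\delta.$$

A compact set that is a countable union of removable sets is removable. To see this, use the tolerance $2^{-k}\delta$ for the $k$th set, extract a finite subcover from the neighborhoods where the functions vanish, and multiply the corresponding functions.

Let $Y_j=\{y\in\partial C\mid\dim F(y)\le j\}$. We prove the following two statements by induction on $j$.

- $(a_j)$ $\nu\{x\in Y_j\}=0$, and $\omega=0$ holds $\Lambda$-almost everywhere on $\{x\in Y_j\}$.
- $(b_j)$ Every compact subset of $Y_j$ is removable.

Both are trivial for $j=-1$. Since $Y_{n-2}=\partial C$, the statement $(a_{n-2})$ contradicts $\nu\neq0$.

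*Step 2: test functions.* Fix $\psi\in C^\infty(\mathbb R)$ with $\psi=0$ on $[1,\infty)$ and $\psi'''<0$ on $(-\infty,1)$. Then $\psi$ and $\psi''$ are positive and decreasing on $(-\infty,1)$.

Let $\chi\ge0$ be a fixed smooth function on $\mathbb A$, let $\ell$ range over a bounded subset of $K^*$, and let $0<r\le1$. For $\varphi=\chi r^2\psi(\ell/r)$ and $t=\ell(x)/r$, the product rule gives, uniformly on $X$,

$$\begin{aligned}\mathcal L\varphi={}&\ell(h)^2\Big[(\theta\chi-\chi_v)\psi''(t)-\chi\psi'''(t)\frac{\ell(v)}r\Big]\\&+2(\theta\alpha\chi-\chi_h)\psi''(t)\ell(h)\ell(v)+O(r).\end{aligned} \tag{8}$$

Since $\ell(v)/r=\ell(z)/r-t$, we obtain

$$\mathcal L\varphi\ge\chi|\psi'''(t)|\,\ell(h)^2\frac{\ell(z)}r-c|\ell(h)|-cr. \tag{9}$$

Similarly,

$$\mathcal G\varphi=\chi\psi''(t)\,\ell(\bar y-x)^2+O(r). \tag{10}$$

Moreover, $\|\varphi\|_{C^1(C)}=O(r)$. All derivatives of $\varphi$ vanish at $x$ unless $x\in\operatorname{supp}\chi$ and $\ell(x)<r$. We call $\ell$ *active at $x$* if $\ell(x)<r$.

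*Step 3: $(a_{j-1})$ and $(b_{j-1})$ imply $(a_j)$.* Fix a linear form $\ell^0$. For $y\in\partial C$, let $p_y$ be the sum of the centroid of $N(y)$ and the point of $N(y)$ nearest to $\ell^0$. Then $p_y$ is a nonzero element of $2N(y)$, is Borel in $y$, and depends only on $F(y)$.

If a compact convex set of dimension $k\ge1$ has centroid $g$ and contains $\ell$, then it contains $g+(g-\ell)/k$. Hence

$$\ell\preceq n\,p_y\qquad\forall\ell\in N(y). \tag{11}$$

Apply Lusin's theorem to the sum of the $x$-marginals of $\Lambda$ and $\nu$. Up to a null set, $Y_j\setminus Y_{j-1}$ is a countable union of compact sets $B$, each contained in some $R_m$, on which $F$, $N$ and $p$ are continuous. It is enough to prove, for each such $B$, that

$$\nu\{x\in B\}=0,\qquad p_x(h)=0\quad\Lambda\text{-a.e. on }\{x\in B\}. \tag{12}$$

Indeed, letting $\ell^0$ range over a countable dense set that contains $0$ then gives $\omega=0$ almost everywhere on $\{x\in Y_j\setminus Y_{j-1}\}$.

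Fix $B$. Let $M$ be the union of the faces $F(y)$, $y\in B$, and let $E$ be the union of their relative boundaries. These faces vary continuously and have constant dimension, so $M$ and $E$ are compact. Also $E\subset Y_{j-1}$, so $E$ is removable and disjoint from $B$.

If $y\in B$ and $x\in F(y)$ has distance at least $\rho>0$ from $E$, then

$$F(x)=F(y),\qquad z\preceq(1+\rho^{-1}\operatorname{diam}C)\,x\quad\forall z\in F(y). \tag{13}$$

In particular, there is $c_1\ge1$ with $x\preceq c_1y$ for all $y\in B$ and $x\in F(y)$.

Take an $s$-net $\{y_i\}$ of $B$, with $u_i=y_i+se$. Put $\ell_i^*=(s/n)\ell_{u_i}$, so that $\ell_i^*(e)\le1$ and $\ell_i^*(y_i)\le s$. Let $\ell_i^\circ$ be the point of $N(y_i)$ nearest to $\ell_i^*$. By compactness and the continuity of $N$ on $B$, we have $\max_i|\ell_i^*-\ell_i^\circ|\to0$ as $s\to0$. Define

$$\ell_i=p_{y_i}+\frac{\ell_i^*-\ell_i^\circ}{n},\qquad r=12c_1s.$$

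By (11), $\ell_i\succeq\ell_i^*/n$. Together with (4), this gives

$$\ell_i(u_i)\le3s,\qquad x\preceq n^2\frac{\ell_i(x)}s\,u_i\quad\forall x\in K. \tag{14}$$

These forms have three properties.

(i) Every $x\in M$ satisfies $\ell_i(x)\le r/2$ for some $i$. This follows from (5) and (14).

(ii) Suppose that along a sequence $s\to0$ we have $x_s\in C$, $x_s\to x$ and $y_{i(s)}\to y$, with $\ell_{i(s)}(x_s)/s$ bounded. Then $x\in F(y)$, by (14). Consequently, no form is active at a fixed $x\in C\setminus M$ for small $s$. At a fixed $x\in M\setminus E$, the active forms tend uniformly to $p_x$, and for each $z\in C\setminus F(x)$ their values $\ell_i(z)/r$ tend uniformly to $+\infty$.

(iii) For each compact $S\subset C\setminus E$, the number of forms active at $x$ is bounded uniformly in $x\in S$ and small $s$.

To prove (iii), let $\ell_i$ be active at $x\in S$, and let $x'$ be the point of $F(y_i)$ nearest to $x$. By (ii) and the continuity of $F$, we have $|x-x'|\to0$ uniformly as $s\to0$. Thus $x'$ stays away from $E$. By (13), it is comparable with $y_i$, with a constant independent of $x$, $i$ and $s$.

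Lemma 2.2(a) places $x'$ in a fixed set $R_{m'}$, and (14) gives $x\preceq c(x'+se)$. By Lemma 2.2(b), $x+se$ is comparable with $x'+se$, hence with $u_i$, again with a uniform constant. Lemma 2.1(b) now proves (iii).

Set $G_s=\sum_i\psi''(\ell_i/r)$. By (i) and (iii), there are constants $c_2,c_3>0$ such that, for small $s$,

$$G_s\ge c_2\text{ on }M,\qquad G_s\le c_3\text{ on }B.$$

Let $0<\delta<\operatorname{dist}(B,E)$, and take $\zeta$ from the removability of $E$. If $E$ is empty, take $\zeta=1$. Then $\zeta=1$ on $B$, and $S=C\cap\operatorname{supp}\zeta$ is disjoint from $E$. Put

$$X_0=\{(x,z,h,\alpha)\in X\mid x\in M\cap S,\ z\in F(x)\}.$$

On $X_0$, (13) gives $|\ell_i(v)|\le cr$ for every active form. Hence $G_s$ and $(G_s)_v$ are uniformly bounded on $X_0$. Choose a sequence $s_l\to0$ along which they converge weakly in $L^2(X_0,\Lambda)$, to $G$ and $P$ respectively.

Let $\chi$ be the product of $\zeta$ and a positive smooth function, and put

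$$\varphi_s=\chi\sum_ir^2\psi(\ell_i/r).$$

By (ii) and (iii), inequality (7) applies to these functions. By (9) and (10), $\mathcal L\varphi_s\ge-c$ and $\mathcal G\varphi_s\ge-cs$. We now examine their pointwise behavior as $s\to0$.

On $X_0$, formula (8) and property (ii) give

$$\mathcal L\varphi_s=p_x(h)^2\big[(\theta\chi-\chi_v)G_s-\chi(G_s)_v\big]+o(1),$$

with a uniformly bounded error.

Off $X_0$, we have $\liminf\mathcal L\varphi_s\ge0$. This is clear if $x\notin M\cap S$. Otherwise $z\notin F(x)$, and there are three cases.

- If $p_x(h)=0$, it follows from (9).
- If $\chi(x)=0$, then $\nabla\chi(x)=0$, and it follows from (8).
- If $p_x(h)\neq0$ and $\chi(x)>0$, then (i), (ii) and (9) give $\mathcal L\varphi_s\to+\infty$.

By Fatou's lemma and (7), the last case occurs only on a $\Lambda$-null set. So $p_x(h)=0$ almost everywhere on $\{x\in B\}\setminus X_0$.

For $x\in B$, (10) gives $\liminf\mathcal G\varphi_s\ge c_2\chi(x)p_x(\bar y)^2$. Passing to the limit in (7) along $s_l$, we obtain

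$$\int_{X_0}p_x(h)^2\big[(\theta\chi-\chi_v)G-\chi P\big]d\Lambda+c_2\int_{\{x\in B\}}\chi\,p_x(\bar y)^2\,d\nu\le0. \tag{15}$$

It remains to cancel $P$, which records the variation of $G_s$ along the faces. By Mazur's lemma, there are finite convex combinations $\Gamma_k$ of the functions $G_{s_l}$ such that $\Gamma_k\to G$ and $(\Gamma_k)_v\to P$ almost everywhere on $X_0$. Each $\Gamma_k$ is smooth on $\mathbb A$ and obeys the same bounds as $G_s$.

Choose a positive smooth function $\beta$ on $\mathbb R$ with $\beta(t)=t$ for $t\ge c_2/2$. Apply (15) with $\chi=\zeta/\beta(\Gamma_k)$. On $X_0$ the bracket becomes

$$(\theta\zeta-\zeta_v)\frac G{\Gamma_k}+\zeta\left(\frac{G\,(\Gamma_k)_v}{\Gamma_k^2}-\frac P{\Gamma_k}\right),$$

which converges boundedly almost everywhere to $\theta\zeta-\zeta_v$. Since $p_x(h)^2\le4\omega$, it follows that

$$\theta\int_{X_0}\zeta\,p_x(h)^2d\Lambda+\frac{c_2}{c_3}\int_{\{x\in B\}}p_x(\bar y)^2d\nu\le4\delta.$$

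Here $c_2$ and $c_3$ do not depend on $\delta$. Also $\zeta=1$ on $B$, and $p_x(\bar y)>0$ because $\bar y\in\operatorname{int}K$. Letting $\delta\to0$ proves (12).

*Step 4: $(a_j)$ implies $(b_j)$.* Let $B\subset Y_j$ be compact. By the countable union property, we may assume that $B\subset R_m$ and $\operatorname{diam}B\le1/(8m)$.

Let $0<\delta\le1/(8m)$. Choose a smooth $\chi:\mathbb A\to[0,1]$ that equals $1$ near $B$ and is supported at distance less than $\delta$ from $B$. Put $S=C\cap\operatorname{supp}\chi$.

Take an $s$-net of $B$ and, with the forms of Lemma 2.1(a), define

$$\ell_{ik}=s(\ell_{u_i}+\ell_{u_i,k})\quad(k=1,\dots,n),\qquad r=16ns.$$

Then $\ell_{ik}(e)\le n+1$. Since $\sum_k\ell_{ik}=(n+1)s\ell_{u_i}$, we also have

$$s\ell_{u_i}\preceq\ell_{ik}\preceq2s\ell_{u_i},\qquad s\|h\|_{u_i}\le2\sum_k|\ell_{ik}(h)|. \tag{16}$$

If $\ell_{ik}$ is active at $x\in S$, then $x\preceq16n\,u_i$ by (4). By Lemma 2.2(b), $u_i$ and $x+se$ are $\kappa$-comparable for a fixed $\kappa$. Thus the number of active forms is uniformly bounded on $S$.

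If a fixed $x\in S$ has active forms for arbitrarily small $s$, then $x\in F(y)\subset Y_j$ for some $y\in B$. Moreover, all cluster points of these forms lie in $(n+1)N(x)$. So $(a_j)$ shows that the sum of $|\ell_{ik}(h)|$ over the active forms tends to zero almost everywhere on $\{x\in S\}$.

Apply (7) to $\varphi_s=\chi\sum_{i,k}r^2\psi(\ell_{ik}/r)$. By (9), (10) and dominated convergence,

$$\int\chi\,Q_s\,d\Lambda\to0,\qquad\text{where}\quad Q_s=\sum_{i,k}\Big|\psi'''\Big(\frac{\ell_{ik}(x)}r\Big)\Big|\,\ell_{ik}(h)^2\,\frac{\ell_{ik}(z)}r. \tag{17}$$

Now put $T_s=\sum_i\psi(\ell_{u_i}/(4n))$. By (4) and (5), $T_s\ge\psi(1/2)$ on $B$. Choose a smooth $\beta:\mathbb R\to[0,1]$ with $\beta(0)=0$ and $\beta=1$ on $[\psi(1/2)/2,\infty)$, and set

$$\zeta^s=1-\chi\,\beta(T_s).$$

This function vanishes near $B$ and equals $1$ at distance at least $\delta$ from $B$.

For $x\in S$ let $I_s(x)=\{i\mid\ell_{u_i}(x)<4n\}$. Differentiation gives

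$$|\zeta^s_v|\,\omega\le c\,\omega\,\mathbf 1_{\{I_s(x)\ne\emptyset\}}+c\,\chi\sum_{i\in I_s(x)}\ell_{u_i}(z)\,\omega.$$

If $i\in I_s(x)$, then $\ell_{ik}(x)\le r/2$ for every $k$, so these forms are active. The first term therefore tends to zero boundedly almost everywhere, by $(a_j)$.

For the second term, let $i\in I_s(x)$ and $\ell\in N(x)$. Then $\ell(u_i)\le\kappa\ell(x+se)\le\kappa s$, so $|\ell(h)|\le\kappa s\|h\|_{u_i}$. By (16), $\omega\le c\sum_k\ell_{ik}(h)^2$, and the second term is at most $c\chi Q_s$.

Thus (17) gives $\int|\zeta_v^s|\,\omega\,d\Lambda\to0$, and $B$ is removable. This completes the induction and the proof. □

**Theorem 4.1.** *Let $K$ be a proper cone satisfying* (R). *In particular, $K$ may be any proper cone that is semialgebraic or definable in a polynomially bounded o-minimal structure. For each $q\in(0,1)$ there is a strictly convex function $\Phi$ on $K$ such that:*

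(a) *$\Phi$ is positively homogeneous of degree $1+q$, is $C^\infty$ on $\operatorname{int}K$, and is $C^1$ up to the boundary;*

(b) *$\nabla^3\Phi(x)[w,w,z]\le0$ for all $x\in\operatorname{int}K$, $z\in K$ and $w\in\mathbb R^n$;*

(c) *the function $H(x,y)=D_\Phi(y,x)$, extended by $+\infty$ outside $K\times K$, is continuous on $K\times K$ and belongs to $\bar{\mathcal F}_2(K)$.*

*Consequently, Proposition 3.2 applies to every problem* (1) *over $K$ that satisfies* (A1).

**Proof.** Choose linearly independent $\ell_1,\dots,\ell_n\in\operatorname{int}K^*$ and put $\Phi_0=\sum_i\ell_i^{1+q}$. For $(x,z,h,\alpha)\in X$ write $w=h+\alpha x$. By compactness there is $c_0>0$ such that, on $X$,

$$-\nabla^3\Phi_0(x)[w,w,z]=(1+q)q\theta\sum_i\ell_i(x)^{q-2}\ell_i(w)^2\ell_i(z)\ge c_0.$$

For $\varphi\in C^\infty(\mathbb A)$, let $\tilde\varphi(x)=\tau(x)^{1+q}\varphi(x/\tau(x))$ and $\tilde\varphi(0)=0$. Euler's identities read

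$$\nabla^2\tilde\varphi(x)[x,\cdot]=q\nabla\tilde\varphi(x),\qquad\nabla^3\tilde\varphi(x)[x,\cdot,\cdot]=-\theta\nabla^2\tilde\varphi(x).$$

They give, on $X$,

$$-\nabla^3\tilde\varphi(x)[w,w,z]=\mathcal L\varphi+\theta q\big(\alpha^2\varphi_v+2\alpha\varphi_h+(1+q)\alpha^2\varphi\big). \tag{18}$$

For $k\ge1$, apply Proposition 4.1 with

$$C'=C_k:=e+(1-2^{-k})(C-e),\qquad\epsilon=2^{-k}\epsilon_0,$$

and call the resulting function $\varphi_k$. By (18), if $\epsilon_0$ is small enough, every function $\Psi_k=\tilde\varphi_k+2^{-k}\Phi_0$ satisfies (b). Taking $z=x$ in (b) shows that $\Psi_k$ is convex. Define

$$\Phi=\Phi_0+\sum_{k\ge1}\Psi_k=2\Phi_0+\sum_{k\ge1}\tilde\varphi_k.$$

The last sum is locally finite on $\operatorname{int}K$. It converges, together with its gradient, uniformly on bounded subsets of $K$. This proves strict convexity, (a), (b) and the continuity of $H$.

For $y\in K$, the Hessian of $H(\cdot,y)$ is

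$$q\nabla^2\Phi(x)-\nabla^3\Phi(x)[\cdot,\cdot,y].$$

The same formula holds for the kernel $\Phi-\Phi_0$. Hence $H(\cdot,y)$ is the sum of a nonnegative convex function and

$$D_{\Phi_0}(y,x)=\sum_i\big[\ell_i(y)^{1+q}+q\ell_i(x)^{1+q}-(1+q)\ell_i(x)^q\ell_i(y)\big].$$

The latter is strictly convex and coercive in $x$, and it vanishes only at $x=y$. With continuity and Proposition 3.1(b), this gives all the required properties except the last clause of (P2).

Let $x_0\in\partial K$ and $y\in\operatorname{int}K$. Put $w=y-x_0$ and $x_t=x_0+tw$. Then

$$\frac d{dt}H(x_t,y)=-(1-t)\nabla^2\Phi(x_t)[w,w].$$

To exclude a subgradient at $x_0$, it suffices to show that $\nabla^2\Phi(x_t)[w,w]\to\infty$ as $t\downarrow0$. For $x_0=0$, this follows from homogeneity.

Otherwise, rescale so that $x_0\in\partial C$, and put $\bar y=y/\tau(y)$. Then $w=\tau(y)(\bar y-x_0)+(\tau(y)-1)x_0$. Since $\bar y\in C_k$ for large $k$, Euler's identities give

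$$\nabla^2\Psi_k(x_0)[w,w]=\tau(y)^2\,\mathcal G\varphi_k(x_0,\bar y)+O(2^{-k})\ge\tfrac12\tau(y)^2$$

for all large $k$. Each $\nabla^2\Psi_k$ is positive semidefinite on $K\setminus\{0\}$ and continuous at $x_0$. So the sum over $k$ of $\nabla^2\Psi_k(x_t)[w,w]$ tends to infinity, as required. □

## 5. Entropy-type distances and nonnegative forms

The distances of Theorem 4.1 are finite at the boundary. This section shows that, among semialgebraic cones, they cannot in general be replaced by barriers. We call $H$ a *barrier* if, for some $y\in\operatorname{int}K$, $H(x,y)\to+\infty$ whenever $x$ tends to a point of $\partial K$.

Let $\mathcal P_{k,d}$ be the cone of nonnegative forms of even degree $d$ in $k\ge2$ variables. It is proper and semialgebraic. For $d=2$ it is the semidefinite cone, and

$$H(x,y)=\operatorname{tr}(y\ln y-y\ln x+x-y)$$

is a barrier in $\mathcal F_2(\operatorname{int}\mathcal P_{k,2})$, by the operator concavity of the logarithm.

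We first record two estimates that hold over any proper cone. The first is the analogue of the long-step Hessian estimate for barriers with negative curvature [9,11]. Inequalities between quadratic forms are in the semidefinite order.

**Lemma 5.1.** *Let $\Phi\in C^2(\operatorname{int}K)$ be convex, and suppose that $D_\Phi(z,\cdot)$ is convex for each $z\in\operatorname{int}K$. Put $g=\nabla^2\Phi$.*

(a) *If $x,x'\in\operatorname{int}K$, $0<\lambda\le1$ and $x'\succeq\lambda x$, then $\lambda g(x')\le g(x)$.*

(b) *For $z\in K$, $h\in\mathbb R^n$ and $0<s\le1$,*

$$\sqrt{g(z+se)[h,h]}\le\sqrt{g(z+e)[h,h]}+\frac12\int_s^1\|h\|_{z+\sigma e}\sqrt{g(z+\sigma e)[e,e]}\,d\sigma.$$

**Proof.** Averaging the translates $\Phi(\cdot+w)$ over small $w\in\operatorname{int}K$ preserves the hypotheses, and both conclusions pass to the limit. So we may assume that $\Phi$ is smooth. Convexity of $D_\Phi(z,\cdot)$ then gives

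$$\nabla^3\Phi(x)[\cdot,\cdot,z-x]\le g(x)\qquad\forall z\in K. \tag{19}$$

Hence $t\,g(z+t(x-z))$ is nondecreasing in $t\in(0,1]$. For $\lambda<1$, part (a) follows on taking $z=(x'-\lambda x)/(1-\lambda)$. The case $\lambda=1$ follows by a limit.

Taking $z=x\pm h/\|h\|_x$ in (19) gives $\pm\nabla^3\Phi(x)[\cdot,\cdot,h]\le\|h\|_xg(x)$. By the symmetry of the third derivative,

$$|\nabla^3\Phi(x)[h,h,e]|\le\|h\|_x\sqrt{g(x)[h,h]\,g(x)[e,e]}.$$

Now integrate the derivative of $\sqrt{g(z+\sigma e)[h,h]+\epsilon}$ in $\sigma$, and let $\epsilon\downarrow0$. □

**Theorem 5.1.** *Let $K=\mathcal P_{k,d}$ with $k\ge2$ and even $d\ge4$, and let $e(\xi)=|\xi|^d$. For every $\Phi$ as in Lemma 5.1, there are $z\in\partial K\setminus\{0\}$ and $a>0$ such that*

$$|\nabla^2\Phi(z+se)|=O(s^{a-1})\qquad(s\downarrow0). \tag{20}$$

*In particular, $\Phi(z+se)$ and $\nabla\Phi(z+se)$ have finite limits. Hence no such $\Phi$ is of Legendre type on $K$, and no member of $\mathcal F_2(\operatorname{int}K)$ is a barrier.*

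**Proof.** Regard forms as functions on the unit sphere. Put

$$\xi_t=(\cos t,\sin t,0,\dots,0),\qquad\varrho(\xi,\xi')=(1-\langle\xi,\xi'\rangle^2)^{1/2},\qquad z_t=\varrho(\cdot,\xi_t)^d.$$

Then $z_t\in\partial K$, and $\varrho$ is a metric on projective space. The triangle inequality gives

$$z_t\preceq2^d(z_{t'}+|t-t'|^de). \tag{21}$$

If $h(\xi_t)=0$, then $|h(\xi)|\le c|h|\varrho(\xi,\xi_t)$. Since $r^{d-1}\varrho\le r^d+\varrho^d$, we get

$$\|h\|_{z_t+r^de}\le c|h|\,r^{1-d}\qquad\text{whenever }h(\xi_t)=0. \tag{22}$$

For $0<r\le1$, define

$$\Gamma_t(r)=r^dg(z_t+r^de),\qquad\gamma_t(r)=\Gamma_t(r)[e,e].$$

By Lemma 5.1(a), $\Gamma_t(r)$ is nondecreasing in $r$. After multiplying $\Phi$ by a positive constant, we may assume that $\gamma_t(r)\le1$ for all $t$ and $r$.

Next apply Lemma 5.1(a) with $\lambda=r'^d/(r^d+2^d|t-t'|^d)$. By (21),

$$\Gamma_{t'}(r')\le\Big[1+\Big(\frac{2|t-t'|}r\Big)^d\Big]\Gamma_t(r)\qquad(0<r'\le r/2). \tag{23}$$

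So moving $t$ by $\eta r$ costs only a relative error of order $\eta^d$. We show that one of two such nearby choices must lose a definite fraction of $\gamma$.

Let $\eta\in(0,1/4]$, $\delta\in(0,1/2]$ and $b\in(0,1]$ satisfy $\delta^b\ge1/2$. They will be fixed below, and the constants $c$ do not depend on them. Put $r_j=\delta^j$ and $t_0=0$. We construct numbers $t_{j+1}\in\{t_j,t_j+\eta r_j\}$ such that

$$\gamma_{t_j}(r_j)\le r_j^b\qquad\text{for all }j. \tag{24}$$

Suppose that $t_0,\dots,t_j$ have been chosen, and let $t$ be either candidate for $t_{j+1}$. For $i\le j$ we have $|t-t_i|\le2\eta r_i\le r_i/2$. So (23) gives $\gamma_t(r)\le2r_i^b$ for $r\le r_i/2$. Choosing the largest admissible $i$, and using $\gamma_t\le1$ when $r>1/2$, we obtain

$$\gamma_t(r)\le8r^b\qquad(r_{j+1}\le r\le1). \tag{25}$$

Insert (22) and (25) into Lemma 5.1(b). For $h(\xi_t)=0$ and the same range of $r$,

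$$\sqrt{\Gamma_t(r)[h,h]}\le c|h|\,r^{d/2}\Big(1+\int_r^1\rho^{(b-d)/2}d\rho\Big)\le c|h|\,r^{1+b/2}. \tag{26}$$

The last step uses $d\ge4$ and $b\le1$.

Now write $t=t_j$ and $t'=t_j+\eta r_j$. Suppose that both $\gamma_t(r_{j+1})$ and $\gamma_{t'}(r_{j+1})$ exceed $r_{j+1}^b$. With $Q=[1+(2\eta)^d]\Gamma_t(r_j)$, the forms

$$P=Q-\Gamma_t(r_{j+1}),\qquad P'=Q-\Gamma_{t'}(r_{j+1})$$

are positive semidefinite by (23). By (24),

$$P[e,e],\ P'[e,e]\le\Delta\,r_j^b,\qquad\text{where }\Delta=(2\eta)^d+1-\delta^b.$$

Take

$$h(\xi)=2\langle\xi,\xi_t\rangle\langle\xi,\xi_{t+\pi/2}\rangle|\xi|^{d-2}.$$

Then $|h|\le c$, $h(\xi_t)=0$, and $h(\xi_{t'})=\sin(2\eta r_j)\ge\eta r_j$. By (26), both $P[h,h]$ and $P'[h,h]$ are at most $Q[h,h]\le cr_j^{2+b}$. The Cauchy–Schwarz inequality for $P$ and $P'$ yields

$$\big|\Gamma_{t'}(r_{j+1})[e,h]-\Gamma_t(r_{j+1})[e,h]\big|\le c\sqrt\Delta\,r_j^{1+b}.$$

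On the other hand, (25), (26) and the Cauchy–Schwarz inequality give

$$|\Gamma_t(r_{j+1})[e,h]|\le c\delta r_j^{1+b}.$$

The same estimates at $t'$, applied to $h-h(\xi_{t'})e$, give

$$\Gamma_{t'}(r_{j+1})[e,h]\ge h(\xi_{t'})\gamma_{t'}(r_{j+1})-c\delta r_j^{1+b}\ge\Big(\frac\eta2-c\delta\Big)r_j^{1+b}.$$

Combining the last three displays, we find

$$\eta\le c\Big[(2\eta)^{d/2}+\delta+\sqrt{1-\delta^b}\Big],$$

with $c$ independent of $j$. Since $d>2$, this is false if we choose first $\eta$, then $\delta$, and then $b$ sufficiently small. With that choice, one of the two candidates satisfies (24) at every stage.

The numbers $t_j$ converge to some $t_\infty$ with $|t_\infty-t_i|\le r_i/2$ for all $i$. Therefore (25) and (26) hold at $t_\infty$ for every $r\in(0,1]$. Every form is the sum of a multiple of $e$ and a form vanishing at $\xi_{t_\infty}$. This proves (20) with $z=z_{t_\infty}$ and $a=b/d$.

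The bound (20) is integrable in $s$, so $\nabla\Phi(z+se)$ and $\Phi(z+se)$ converge. Then $D_\Phi(y,z+se)$ has a finite limit for every $y\in\operatorname{int}K$. The assertion about $\mathcal F_2(\operatorname{int}K)$ follows from Proposition 3.1(a). □

## 6. Conclusions

The two model distances of the third construction in [1] have different scope. The power-type distance has a counterpart in $\bar{\mathcal F}_2(K)$, with any homogeneity degree in $(1,2)$, over every proper semialgebraic cone and over every other proper cone satisfying (R). The entropy-type distance has no counterpart even over the five-dimensional cone of nonnegative binary quartics. Over that cone, distances in $\mathcal F_2(\operatorname{int}K)$ exist, but each of them stays bounded along some segment ending at the boundary.

Two questions remain open. First, we do not know whether $\bar{\mathcal F}_2(K)$ is nonempty for every proper cone. Condition (R) fails, for example, at the origin of a base whose boundary is locally the graph of $\exp(-1/|t|)$, and our bound on the overlap of caps is then unavailable. Second, the kernel in Theorem 4.1 is obtained by separation, so the proof gives no procedure for evaluating it. Explicit kernels for particular cones would be needed for computation.

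## References

[1] S. Pan, J.-S. Chen, Interior proximal methods and central paths for convex second-order cone programming, Nonlinear Analysis 73 (2010) 3083–3100.

[2] A. Auslender, M. Teboulle, Interior gradient and proximal methods for convex and conic optimization, SIAM Journal on Optimization 16 (2006) 697–725.

[3] P.P.B. Eggermont, Multiplicative iterative algorithms for convex programming, Linear Algebra and its Applications 130 (1990) 25–42.

[4] S. Pan, J.-S. Chen, A class of interior proximal-like algorithms for convex second-order cone programming, SIAM Journal on Optimization 19 (2008) 883–910.

[5] J. López, E. Papa Quiroz, A proximal multiplier method for convex separable symmetric cone optimization, preprint, Optimization Online, 2014.

[6] H.H. Bauschke, J.M. Borwein, Joint and separate convexity of the Bregman distance, in: Inherently Parallel Algorithms in Feasibility and Optimization and their Applications, Elsevier, 2001, pp. 23–36.

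[7] H.H. Bauschke, P.L. Combettes, D. Noll, Joint minimization with alternating Bregman proximity operators, Pacific Journal of Optimization 2 (2006) 401–424.

[8] J. Pitrik, D. Virosztek, On the joint convexity of the Bregman divergence of matrices, Letters in Mathematical Physics 105 (2015) 675–692.

[9] O. Güler, Hyperbolic polynomials and interior point methods for convex programming, Mathematics of Operations Research 22 (1997) 350–377.

[10] Yu. Nesterov, L. Tunçel, Local superlinear convergence of polynomial-time interior-point methods for hyperbolic cone optimization problems, arXiv:1412.1857.

[11] J. Dahl, L. Tunçel, L. Vandenberghe, New complexity bounds for primal–dual interior-point algorithms in conic optimization, arXiv:2509.10263.

[12] E. Pauwels, On the nature of Bregman functions, arXiv:2302.02689.

[13] G. Ewald, D.G. Larman, C.A. Rogers, The directions of the line segments and of the r-dimensional balls on the boundary of a convex body in Euclidean space, Mathematika 17 (1970) 1–20.

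[14] I. Bárány, D.G. Larman, Convex bodies, economic cap coverings, random polytopes, Mathematika 35 (1988) 274–291.

[15] L. van den Dries, C. Miller, Geometric categories and o-minimal structures, Duke Mathematical Journal 84 (1996) 497–540.

[16] C. Miller, Exponentiation is hard to avoid, Proceedings of the American Mathematical Society 122 (1994) 257–259.

[17] R.T. Rockafellar, Convex Analysis, Princeton University Press, Princeton, 1970.
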